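# A short proof of the normal form for grid-forming power grid actors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grid-forming components of very different designs share one property: their equations prefer no phase angle. Kogler, Plietzsch, Schultz and Hellmann used this symmetry to derive a normal form for balanced components that obey ordinary differential equations with the current as input. Wherever the terminal voltage is nonzero, its relative rate of change and the internal dynamics are exact functions of a few invariants. For smooth components, linearizing these functions leaves a quadratic error.

We prove this theorem, with any number of scalar and three-phase internal variables, by one substitution into the symmetry condition, the product rule and Taylor's theorem. The substitution is an instance of the classical method of phase fixing, and it gives the reduced equations in closed form. The exact reduction needs no regularity of the right-hand sides, and two continuous derivatives suffice for the quadratic error bound.

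## Introduction

An AC power grid operates only as long as some of its components set up a common rotating voltage. Synchronous machines increasingly share this task with inverters, whose control laws vary widely and are often undisclosed. Studying such a grid calls for a description of its components that does not depend on their design.

Kogler et al. [1] obtained such a description from phase symmetry. For a balanced component with smooth dynamics and nonzero voltage, they showed that the grid acts only through active power, reactive power and voltage amplitude. An expansion in these quantities and the internal invariants gives their normal form. It has since been used for network dynamics [2], system identification [3] and small-signal stability [4].

The derivation in [1] counts invariants, treats the equations as holomorphic in the voltage and its conjugate, converts the symmetry into differential equations, and integrates them. The simplest later derivation known to us is that of Niehues et al. [5]. It changes to logarithmic polar coordinates and is given for components without internal variables.

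This paper proves the full theorem without either construction. If a state is rotated until its voltage is real and positive, its three-phase entries become the conjugated invariants of [1], divided by the voltage amplitude. The symmetry condition, written for this one rotation, is therefore already the required voltage equation. The product rule then gives the internal equations.

Rotating a state into a standard position is an old idea, and we claim no credit for it. It underlies Cartan's moving frames [6] and the method of slices [7], and it appears in power engineering as the voltage-aligned $dq$ frame, see e.g. [8]. Symmetry reduction for systems with inputs is treated in [9]. Our contribution is to show that this one rotation suffices for the theorem of [1] in its original variables. No result of these works is used in the proof.

## Results

### A. Modeling the node

We use the model class of [1], with its five assumptions regrouped into three.

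*Notation:* The imaginary unit is $i$, the current is $j$, and a star denotes componentwise complex conjugation. Functions of complex variables need not be holomorphic, so conjugates are not listed as separate arguments. Smoothness refers to real and imaginary parts.

A balanced three-phase signal is described by one complex number. A node thus has a voltage $u\in\mathbb C$ and sees the grid through a current $j\in\mathbb C$. It may also have scalar internal variables $x\in\mathbb R^K$ and three-phase internal variables $z\in\mathbb C^L$, for any $K,L\ge0$.

**Assumption 1** (Node dynamics). *The node obeys*

$$
\dot u=f^u(x,z,u,j),\qquad \dot z=f^z(x,z,u,j),\qquad \dot x=f^x(x,z,u,j), \tag{1}
$$

*where $j(t)$ is an arbitrary input.*

Next, shifting all phases by the same angle should shift the response of the node by that angle.

**Assumption 2** (Phase symmetry). *For every real $\theta$,*

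$$
\begin{aligned}
f^{u,z}(x,e^{i\theta}z,e^{i\theta}u,e^{i\theta}j)&=e^{i\theta}f^{u,z}(x,z,u,j),\\
f^{x}(x,e^{i\theta}z,e^{i\theta}u,e^{i\theta}j)&=f^{x}(x,z,u,j).
\end{aligned} \tag{2}
$$

Regularity is needed only for the expansion.

**Assumption 3** (Smoothness). *The map $f=(f^u,f^z,f^x)$ is of class $C^2$ on the set $u\neq0$.*

An *operating state* of frequency $\Omega_s\in\mathbb R$ is a point $(x_s,z_s,u_s,j_s)$ with $u_s\ne0$ at which

$$
f^u=i\Omega_su_s,\qquad f^z=i\Omega_sz_s,\qquad f^x=0. \tag{3}
$$

### B. The normal form

The invariants of [1] are $\rho^2,p,q\in\mathbb R$ and $\psi,\chi\in\mathbb R^L$, defined by

$$
\psi+i\chi=uz^*,\qquad \rho^2=uu^*,\qquad p+iq=uj^*. \tag{4}
$$

Write $\xi=(x,\psi,\chi)$ and $y=(\xi,\rho^2,p,q)$. For $u\neq0$, the vector $y$ lies in the open half-space $D\subset\mathbb R^{K+2L+3}$ where the coordinate $\rho^2$ is positive. On $D$, let $\rho$ be the positive square root of that coordinate, and set

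$$
s(y):=\Big(x,\ \frac{\psi-i\chi}{\rho},\ \rho,\ \frac{p-iq}{\rho}\Big). \tag{5}
$$

#### 1. Derivation

This subsection is the complete proof of the theorem that follows it.

*Exact reduction.* Let $u\ne0$. Conjugating (4) and multiplying by $u/\rho^2$ gives

$$
(z,u,j)=\frac u\rho\,\Big(\frac{\psi-i\chi}{\rho},\ \rho,\ \frac{p-iq}{\rho}\Big). \tag{6}
$$

Since $|u/\rho|=1$, we may apply (2) at the point $s(y)$ with $e^{i\theta}=u/\rho$. The system (1) then reads

$$
\dot u=\frac u\rho\,f^u(s(y)),\qquad \dot z=\frac u\rho\,f^z(s(y)),\qquad \dot x=f^x(s(y)).
$$

The middle equation is equivalent to $u\dot z^*=\rho f^z(s(y))^*$, and the product rule gives $\dot\psi+i\dot\chi=(\dot u/u)(\psi+i\chi)+u\dot z^*$. Hence (1) is equivalent to

$$
\begin{aligned}
\frac{\dot u}{u}&=\frac{f^u(s(y))}{\rho},\\
\dot x&=f^x(s(y)),\\
\dot\psi+i\dot\chi&=\frac{f^u(s(y))}{\rho}\,(\psi+i\chi)+\rho\,f^z(s(y))^*.
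\end{aligned} \tag{7}
$$

The right-hand sides are functions of $y$ alone. Call the first one $g^u(y)$. Let $g^\xi(y)$ consist of the second one and the real and imaginary parts of the third.

*Expansion.* The maps $s$, $\rho$ and $1/\rho$ are $C^\infty$ on $D$. By (7), $g=(g^u,g^\xi)$ is therefore $C^k$ whenever $f$ is $C^k$ on $u\ne0$. For $k=n+1$, Taylor's theorem expands $g$ about any $y_0\in D$ to degree $n$, with remainder $O(\|y-y_0\|^{n+1})$.

*Constant terms.* Let $y_0$ be the invariants of an operating state. By (2) and (3), keeping $x_s$ fixed and multiplying $(z_s,u_s,j_s)$ by $e^{i\Omega_st}$ gives a solution of (1). Along it $y=y_0$ and $\dot u/u=i\Omega_s$. So (7) gives $g^u(y_0)=i\Omega_s$ and $g^\xi(y_0)=0$. ∎

#### 2. Statement of the normal form

We have proved the main result of [1], together with the formula (7) for the functions in it.

**Theorem** (Kogler, Plietzsch, Schultz and Hellmann). *Let Assumptions 1 and 2 hold, and define $g^u:D\to\mathbb C$ and $g^\xi:D\to\mathbb R^{K+2L}$ by (7).*

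*(a) For every input $j(t)$, a differentiable curve $(x,z,u)(t)$ with $u(t)\ne0$ solves (1) if and only if*

$$
\dot u=u\,g^u(\xi,\rho^2,p,q),\qquad \dot\xi=g^\xi(\xi,\rho^2,p,q). \tag{8}
$$

*If $f$ is $C^k$ on $u\neq0$, where $0\le k\le\infty$, then $g^u$ and $g^\xi$ are $C^k$.*

*(b) Let Assumption 3 also hold. Fix any $y_0=(\xi_0,\rho_0^2,p_0,q_0)\in D$ and let $\delta y=y-y_0$, so that*

$$
\delta\xi=\xi-\xi_0,\qquad \delta\rho^2=uu^*-\rho_0^2,\qquad \delta p+i\delta q=uj^*-(p_0+iq_0).
$$

*Then, as $\delta y\to0$,*

$$
\begin{aligned}
\frac{\dot u}{u}&=A^u+B^u\delta\xi+C^u\delta\rho^2+G^u\delta p+H^u\delta q+O(\|\delta y\|^2),\\
\delta\dot\xi&=A^\xi+B^\xi\delta\xi+C^\xi\delta\rho^2+G^\xi\delta p+H^\xi\delta q+O(\|\delta y\|^2).
\end{aligned} \tag{9}
$$

*Here $A=g(y_0)$, and $B,C,G,H$ are the derivatives of $g$ at $y_0$ with respect to $\xi,\rho^2,p,q$. They are complex in the first line and real in the second. If $f$ is $C^{n+1}$, the expansion continues to degree $n$ with remainder $O(\|\delta y\|^{n+1})$.*

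*(c) If $y_0$ belongs to an operating state of frequency $\Omega_s$, then $g^u(y_0)=i\Omega_s$ and $g^\xi(y_0)=0$.*

#### 3. Interpretation

The point $s(y)$ is the state seen by an observer whose real axis follows the terminal voltage. Its invariants are $y$, and by (6) every state with invariants $y\in D$ is a phase shift of it. Since phase shifts leave (4) unchanged, the points of $D$ correspond one-to-one to the symmetry orbits with $u\ne0$. The completeness of the invariants, from which [1] starts, is thus a by-product.

The remainders in (9) are functions of $y$, so their bounds are uniform in the phase of $u$. The current is never differentiated. The theorem therefore applies to each node of a network, whatever model is used for the lines.

The restriction $u\ne0$ is also present in [1], whose change of variables excludes the origin and whose expansion point has $\rho_0>0$. It cannot be removed. The symmetric system $\dot u=-j$ has $\dot u\neq0$ when $u=0$ and $j\ne0$, which no equation of the form (8) allows. For $u\neq0$ it forces $g^u=-(p-iq)/\rho^2$, which has no continuous extension to $\rho^2=0$. The domain of $g$, written as $\mathbb R^{K+2L+3}$ in [1], must therefore be read as $D$.

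Likewise, the quadratic remainder needs more than one derivative. The system $\dot u=u|p|^{3/2}$ is symmetric and $C^1$, but at $p_0=0$ its remainder is $|\delta p|^{3/2}$.

### C. Relation to other models and derivations

#### 1. Examples

By (7), $g^u$ is found by setting $u=\rho$, $j=(p-iq)/\rho$ and $z=(\psi-i\chi)/\rho$ in the voltage equation and dividing by $\rho$.

**Example 1** (Dispatchable virtual oscillator). The control law of [10] is

$$
\dot u=\Big[i\Omega_s+\alpha\eta\Big(1-\frac{|u|^2}{\rho_0^2}\Big)+\eta e^{i\kappa}\frac{p_0-iq_0}{\rho_0^2}\Big]u-\eta e^{i\kappa}j,
$$

with real parameters $\alpha,\eta,\kappa$. The substitution gives

$$
g^u=i\Omega_s+\alpha\eta\Big(1-\frac{\rho^2}{\rho_0^2}\Big)+\eta e^{i\kappa}\Big(\frac{p_0-iq_0}{\rho_0^2}-\frac{p-iq}{\rho^2}\Big).
$$

Thus $A^u=i\Omega_s$ and

$$
C^u=-\frac{\alpha\eta}{\rho_0^2}+\eta e^{i\kappa}\frac{p_0-iq_0}{\rho_0^4},\qquad G^u=-\frac{\eta e^{i\kappa}}{\rho_0^2},\qquad H^u=\frac{i\eta e^{i\kappa}}{\rho_0^2},
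$$

in agreement with the coefficients tabulated in [1].

**Example 2** (Output filter). Let an internal three-phase current $z$ feed a terminal capacitance $c$ through an inductance $\ell$ and a resistance $r$:

$$
c\dot u=z-j,\qquad \ell\dot z=-rz+h(|u|^2)\,u.
$$

Here $h$ is a complex-valued control law. Equations (7) give

$$
g^u=\frac{(\psi-p)-i(\chi-q)}{c\rho^2},\qquad
\dot\psi+i\dot\chi=\Big(g^u-\frac r\ell\Big)(\psi+i\chi)+\frac{\rho^2h(\rho^2)^*}{\ell}.
$$

#### 2. Comparison with earlier derivations

The final Taylor expansion is the same here as in [1]. The difference lies in how (8) is reached. Kogler et al. take four steps:

1. They count the functionally independent invariants using a theorem on Lie group actions.
2. They regard $f$ as holomorphic in the variables and their conjugates, and substitute $u^*=\rho^2/u$ to obtain transformed functions $\tilde f$.
3. They rewrite the symmetry as $u\,\partial_u\tilde f^u=\tilde f^u$ and $\partial_u\tilde f^\xi=0$.
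4. They integrate these equations.

None of these steps occurs above. Omitting the second also removes a technical difficulty. Taken literally, that step requires $f$ to be real analytic, whereas $f^u=u\,h(|u|^2)$ with a smooth bump function $h$ is smooth and symmetric but not analytic. The step can be repaired by letting $u$ vary only along the circle $|u|=\rho$. In our proof the question does not arise.

Büttner and Hellmann [2, Sec. 2.3] quote (8) from [1]. They add that the complex frequency $\dot u/u$ of Milano [11] is invariant and so can depend only on invariants. To turn this remark into a proof, one must show that a smooth invariant function is a smooth function of the particular invariants (4), and treat the internal equations. The map $s$ does both.

The closest argument is that of Niehues et al. [5, Sec. III]. For $K=L=0$, they rewrite the dynamics in the coordinates $(\ln|u|,\arg u,p,q)$ and note that symmetry makes $\dot u/u$ independent of $\arg u$. For internal variables they refer to [1]. Their argument can be extended: one adds $\psi,\chi$ to the coordinates, transforms every equation, checks that each new right-hand side is independent of the angle, and returns from $\ln\rho$ to $\rho^2$.

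The saving over that route is smaller than the saving over [1]. The substitution (6) replaces both the change of coordinates and the independence checks. No angle coordinate or logarithm is introduced, and $g$ is obtained as an explicit expression in $f$.

## Discussion

For phase-symmetric node dynamics at nonzero voltage, the exact form (8) is the symmetry condition evaluated at $e^{i\theta}=u/|u|$, combined with the product rule. This also explains the role of power: the conjugate complex power is the current in the frame of the voltage, multiplied by the voltage amplitude. Smoothness enters only in the passage from (8) to (9).

As in [1], the error bound in (9) concerns the right-hand sides near $y_0$. We make no claim about trajectories over long times or about basins of attraction, which [1] explores numerically. The appendix gives a compact verification of a secondary result of [1], the stability criterion at an infinite bus. The proof of the theorem does not depend on it.

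## Appendix: Linear stability at an infinite bus

Like [1], we use the Routh–Hurwitz criterion [12]: all roots of a real cubic $\lambda^3+c_2\lambda^2+c_1\lambda+c_0$ have negative real part if and only if $c_2>0$ and $c_2c_1>c_0>0$. Inserting the control law before linearizing avoids the long general inequalities of [1].

Connect a node with $u=e^{\sigma+i\phi}$ to a bus of voltage $V_s>0$ through an admittance $Y=|Y|e^{-i\kappa}\neq0$. In the frame of the bus,

$$
e^{-i\kappa}(p+iq)=|Y|\,(\rho^2-\rho V_se^{i\phi}). \tag{A1}
$$

Let $p_0,q_0$ be the powers at $\rho=\rho_0>0$ and $\phi=\varphi$. The normal form considered in [1] has one internal variable $\omega$ and a power response adapted to the line:

$$
\begin{aligned}
\dot\sigma&=b\,\omega+C^u\delta\rho^2-k^u(\cos\kappa\,\delta p+\sin\kappa\,\delta q),\\
\dot\phi&=\omega,\\
\dot\omega&=-d\,\omega+C^\omega\delta\rho^2+k^\omega(\cos\kappa\,\delta q-\sin\kappa\,\delta p).
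\end{aligned} \tag{A2}
$$

All coefficients are real and $k^u,k^\omega>0$. In the notation of [1], $b=B^u_R$ and $d=-B^\omega$. Set

$$
R^u=1-\frac{C^u}{k^u|Y|},\qquad R^\omega=\frac{C^\omega}{k^\omega|Y|},\qquad R^V=\frac{V_s}{2\rho_0}.
$$

Let $\epsilon=\pm1$ be the sign of $\varphi$, with either choice allowed at $\varphi=0$.

**Proposition** ([1]). *The equilibrium $(\rho,\phi,\omega)=(\rho_0,\varphi,0)$ of (A1)–(A2) is locally asymptotically stable if $|\varphi|\le\pi/2$, $d>0$, $\epsilon b\ge0$, and*

$$
R^u>R^V\cos\varphi,\qquad \epsilon R^\omega\le R^V|\sin\varphi|,\qquad R^u\cos\varphi+R^\omega\sin\varphi>R^V.
$$

In [1] the left side of the last inequality is written as $\cos(\varphi-\gamma)\sqrt{(R^u)^2+(R^\omega)^2}$ with $\gamma=\arctan(R^\omega/R^u)$. The two expressions agree because $R^u>0$.

*Proof.* Write $R^Ve^{i\varphi}=v+iw$, and put

$$
\mu=2\rho_0^2|Y|k^u,\qquad \nu=2\rho_0^2|Y|k^\omega,\qquad a=\mu(R^u-v),\qquad m=\nu(R^\omega-w).
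$$

The two parentheses in (A2) are the deviations of the real and imaginary parts of (A1). The linearization is therefore

$$
\delta\dot\sigma+a\,\delta\sigma=b\,\delta\dot\phi-\mu w\,\delta\phi,\qquad
\delta\ddot\phi+d\,\delta\dot\phi+\nu v\,\delta\phi=m\,\delta\sigma.
$$

Its characteristic polynomial is $(\lambda+a)(\lambda^2+d\lambda+\nu v)+m(\mu w-b\lambda)$, with coefficients

$$
c_2=a+d,\qquad c_1=ad+\nu v-mb,
$$

$$
c_0=a\nu v+\mu mw=\mu\nu R^V\big(R^u\cos\varphi+R^\omega\sin\varphi-R^V\big).
$$

The hypotheses give $a,d,c_0>0$ and $v\ge0$. They also give $\epsilon m\le0$, $\epsilon b\ge0$ and $\epsilon w\ge0$, so $mb\le0$ and $mw\le0$. Hence $c_2>0$ and

$$
c_2c_1\ge(a+d)(ad+\nu v)>a\nu v\ge c_0>0.
$$

All eigenvalues have negative real part, which implies local asymptotic stability. ∎

At $\varphi=0$ the sign in the conditions of [1] has to be read as $\pm1$, as we have done. With $\epsilon=0$ the product $bR^\omega$ would be unrestricted, and a large value would make $c_1$ negative.
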